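# Sharp multiplier bounds and Hölder exponents for elliptic control problems with finitely many pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the first order theory of elliptic control problems with control bounds and $N\ge2$ pointwise state constraints can deteriorate when the constraint qualification is about to fail. For semilinear equations in the plane, the Lagrange multipliers are $O(\rho^{-(2N-1)/(2N+1)})$, where $\rho$ is the radius in Robinson's condition, and this exponent is optimal. For a linear equation in the plane, equality constraints and a sufficiently regular strongly convex cost, the optimal control is a Hölder function of the prescribed values, in the $L^2$ norm, on the whole attainable set. The best exponent is exactly $1/(k+2)$, where the integer $k$ is independent of the cost and of the control bounds, and $\max\{3,N\}\le k\le 2N-1$. In dimension three there is no exponent depending only on $N$: two points and a suitable smooth nonnegative potential defeat any given one.

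**Mathematics Subject Classification.** 49K20, 49K40, 35J25, 35B05.

## 1. Introduction

This paper deals with the optimal control of an elliptic equation when the control satisfies pointwise bounds and the state is prescribed, or bounded, at $N$ points. For an integrand that is strongly convex in the control, Casas [4] proved that every control satisfying the first order conditions is Lipschitz, although the adjoint state may be unbounded. Unless it is identically equal to one of its bounds, such a control also satisfies a linear independence condition, and its multiplier is unique. Our purpose is to find how far these results can be made quantitative.

Bounded controls reach only a compact set $Z$ of values $\sigma=(y(x_j))_{j=1}^N$. Let $\rho$ be the radius of the largest ball in Robinson's condition [16]. For a linear equation with equality constraints, $\rho$ is the distance from $\sigma$ to $\partial Z$. The standard argument for boundedness of multipliers [19] gives $|\lambda|\le C/\rho$. As $1/\rho$ is not integrable at zero, this yields no modulus of continuity up to $\partial Z$, even for the optimal value.

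In the plane, and under the hypotheses of [4], we improve the bound to $C\rho^{-(2N-1)/(2N+1)}$. The same power controls the Lipschitz constant of the control away from the constraint points. It is attained by the Laplacian in a disc with the points on a diameter.

For planar problems with a linear equation, equality constraints and a regular strongly convex cost, we obtain matching upper and lower bounds for every choice of the data. They are governed by the largest order $k$ of a zero of a combination of the $N$ Green functions. The optimal control depends on $\sigma\in Z$ with Hölder exponent $1/(k+2)$ in $L^2$, and the quadratic penalty method converges with order $1/(2k+2)$. Neither exponent can be improved for any such problem. Since $\max\{3,N\}\le k\le2N-1$, the Hölder exponent always lies between $1/(2N+1)$ and $1/(N+2)$. For two points it is always $1/5$.

In dimension three the situation is different. Given any domain, any two points and any $\varepsilon>0$, we construct a smooth nonnegative potential for which the multipliers are not $O(\rho^{-1+\varepsilon})$ and the optimal control is not $\varepsilon$-Hölder in $\sigma$.

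Work subsequent to [4] includes regularity and uniqueness results for more general constraint sets [5] and finite element estimates [13]. We know of no earlier sharp estimate near $\partial Z$. The closest results concern bang-bang controls, where rates are derived from the *assumption* that the adjoint state satisfies $|\{|\varphi|\le\varepsilon\}|\le C\varepsilon^\kappa$; see Wachsmuth and Wachsmuth [18] and Deckelnick and Hinze [8]. We use this inequality in the same spirit, but we prove it, uniformly in the direction of the multiplier and with the best $\kappa$. For ordinary differential equations, Quincampoix and Veliov [15] relate Hölder stability to the multiplicity of the zeros of the switching function. Convergence of the penalized problems, without control bounds, was studied by Brett, Dedner and Elliott [3].

Several of our tools are borrowed. Bounding the order of a zero by counting nodal domains comes from the study of eigenvalue multiplicities [6, 12]. For the local analysis in the plane see [2, 11, 17]. The use of interlaced conductors to produce critical points in three dimensions appears in Alberti, Bal and Di Cristo [1].

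Section 2 formulates the problem. Section 3 studies the zeros of combinations of Green functions in the plane. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains the three-dimensional construction.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and connected, with $C^{1,1}$ boundary $\Gamma$. We write $Ay=-\operatorname{div}(a\nabla y)+a_0y$, where the matrix $a$ is Lipschitz and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$. We fix a set $X=\{x_1,\dots,x_N\}\subset\Omega$ of $N\ge2$ points and Lipschitz functions $\alpha<\beta$ on $\bar\Omega$. Put $U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$. For $\sigma\in\mathbb R^N$ we consider

$$
(\mathrm P_\sigma)\quad
\begin{cases}
\min\ J(u)=\displaystyle\int_\Omega L(x,y_u,u)\,dx,\qquad u\in U_{ad},\\[1mm]
y_u(x_j)=\sigma_j\ \ (j\le n_e),\qquad y_u(x_j)\le\sigma_j\ \ (j>n_e),
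\end{cases}
$$

where $Ay_u+f(\cdot,y_u)=u$ in $\Omega$ and $y_u=0$ on $\Gamma$. The functions $f$ and $L$ are measurable in $x$ and of class $C^1$ in the other variables. For some $\bar p>n$ we assume the following.

**(A1)** $f(\cdot,0)\in L^{\bar p}(\Omega)$, and $0\le\partial_yf\le C_M$ for $|y|\le M$ and every $M$.

**(A2)** $L(\cdot,0,0)\in L^1(\Omega)$. For every $M$ there are $C_M$ and $\psi_M\in L^{\bar p}(\Omega)$ such that $|\partial_uL|\le C_M$ and $|\partial_yL|\le\psi_M$ for $|y|,|u|\le M$.

Some statements also need

**(A3)** $\partial_uL$ is Lipschitz on bounded subsets of $\bar\Omega\times\mathbb R^2$, and $\partial_uL-\gamma u$ is nondecreasing in $u$ for some $\gamma>0$.

All three follow from the hypotheses of the Lipschitz regularity theorem [4, Theorem 3.4]. Constants $c,C>0$ may depend on all these data, including $X$, but not on $\sigma$.

For $0\le b\in L^\infty(\Omega)$, let $g_j^b$ solve $A^*g+bg=\delta_{x_j}$ with $g=0$ on $\Gamma$. We call
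$$\varphi_\xi^b=\sum_{j=1}^N\xi_jg_j^b,\qquad\xi\in\mathbb R^N,$$
a *Green sum*. Its *poles* are the $x_j$ with $\xi_j\ne0$, where it takes the values $\pm\infty$. We extend it by zero outside $\Omega$, and omit the superscript when $b=0$.

We use standard elliptic theory [9, 10, 14]. The function $g_j^b$ is positive and, away from $x_j$, of class $W^{2,q}$ up to $\Gamma$ for all $q<\infty$. If $n=2$, it is comparable to $\log(1/|x-x_j|)$ near $x_j$. In that case $g_j^b-g_j$ solves $(A^*+b)w=-bg_j$, so it is bounded in $W^{2,4}(\Omega)$ for $0\le b\le M$. Hence

$$b_\ell\overset{*}{\rightharpoonup}b\ \text{ in }L^\infty(\Omega)\quad\Longrightarrow\quad g_j^{b_\ell}-g_j^b\to0\ \text{ in }C^1(\bar\Omega).\tag{2.1}$$

For $u\in U_{ad}$ put $b_u=\partial_yf(\cdot,y_u)$, and let $\pi_u$ solve $A^*\pi+b_u\pi=\partial_yL(\cdot,y_u,u)$ with $\pi=0$ on $\Gamma$. The derivatives of $J$ and of $u\mapsto y_u(x_j)$ are represented by $d_u=\partial_uL(\cdot,y_u,u)+\pi_u$ and by $g_j^{b_u}$. The functions $y_u$ and $\pi_u$ are bounded in $C^1(\bar\Omega)$, and there is $M_0$ such that

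$$0\le b_u\le M_0,\qquad|d_u|\le M_0\qquad\text{for all }u\in U_{ad}.\tag{2.2}$$

A feasible control $\bar u$ is *stationary with multiplier* $\lambda$ if $\lambda_j\ge0$ and $\lambda_j(y_{\bar u}(x_j)-\sigma_j)=0$ for $j>n_e$, and, with $b=b_{\bar u}$,

$$\int_\Omega(d_{\bar u}+\varphi_\lambda^b)(u-\bar u)\,dx\ge0\qquad\text{for all }u\in U_{ad}.\tag{2.3}$$

Its *Robinson radius* $\rho(\bar u)$ is the supremum of the radii of the balls centred at $0$ that consist of vectors of the form

$$\Big(y_{\bar u}(x_j)-\sigma_j+\int_\Omega g_j^b(u-\bar u)\,dx+t_j\Big)_{j=1}^N,\tag{2.4}$$

with $u\in U_{ad}$, $t_j=0$ for $j\le n_e$, and $t_j\ge0$ for $j>n_e$. Robinson's condition means that $\rho(\bar u)>0$.

By the **convex case** we mean that $f=0$, $n_e=N$, (A2) and (A3) hold, and $L-\frac\gamma2u^2$ is convex in $(y,u)$. We then write
$$Su=\Big(\int_\Omega g_ju\,dx\Big)_{j=1}^N,\qquad Z=S(U_{ad}).$$
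The set $Z$ is compact and convex. It has interior points, since its width in a unit direction $\xi$ is $\int|\varphi_\xi|(\beta-\alpha)>0$. Fix a closed ball in $Z$, with centre $\sigma^\circ$ and radius $r_0>0$. For $\sigma\in Z$ and $0\le t\le1$ put

$$\sigma(t)=(1-t)\sigma+t\sigma^\circ,\qquad\text{so that}\quad\operatorname{dist}(\sigma(t),\partial Z)\ge tr_0.\tag{2.5}$$

For $\sigma\in Z$, problem $(\mathrm P_\sigma)$ has a unique solution $u_\sigma$, and $\rho(u_\sigma)=\operatorname{dist}(\sigma,\partial Z)$. The value $V(\sigma)=J(u_\sigma)$ is convex and lower semicontinuous, hence continuous on segments. The multipliers are the elements of $-\partial V(\sigma)$, so they exist in the interior of $Z$. If $\lambda,\lambda'$ are multipliers for $\sigma,\sigma'$, then (2.3), strong convexity and the subgradient inequality give

$$\gamma\|u_\sigma-u_{\sigma'}\|_{L^2}^2+|V(\sigma)-V(\sigma')|\le2(|\lambda|+|\lambda'|)\,|\sigma-\sigma'|.\tag{2.6}$$

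## 3. Zeros of Green sums in the plane

In this section $n=2$, and $D$ is the unit disc of $\mathbb C$. Let $\psi^b$ solve $(A^*+b)\psi=0$ with $\psi=1$ on $\Gamma$. For $0\le b\le M$ these functions are bounded in $W^{2,4}(\Omega)$ and bounded below by a positive constant. They converge as in (2.1).

**Lemma 3.1.** *Every $x_0\in\bar\Omega$ has a neighbourhood in $\bar\Omega$, disjoint from $X\setminus\{x_0\}$, with a $C^1$ coordinate $z$ such that $z(x_0)=0$. Its image is $D$ if $x_0\in\Omega$, and $D\cap\{\operatorname{Im}z\ge0\}$ if $x_0\in\Gamma$. It has the following property. Let $0\le b\le M$, $\xi\ne0$ and $v=\varphi_\xi^b/\psi^b$, extended to $D$ by odd reflection if $x_0\in\Gamma$. Then*

$$F:=2\partial_zv=e^sH,\qquad\|s\|_{C^{1/2}(D)}\le C_M,\tag{3.1}$$

*where $H\not\equiv0$ is holomorphic in $D$, except for at most a simple pole at $0$ when $x_0$ is a pole of $\varphi_\xi^b$.*

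*Proof.* Let $\hat a$ be the symmetric part of $a$, normalized to have determinant one. Choose a solution $Y\in W^{2,4}$ of $\operatorname{div}(\hat a\nabla Y)=0$ near $x_0$ with $Y(x_0)=0$ and $\nabla Y(x_0)\ne0$. At an interior point, it suffices to solve a Dirichlet problem with linear data on a small disc. At a boundary point, take a Green function of this operator in $\Omega$ and apply Hopf's lemma.

Define $\tilde Y$ by $\tilde Y(x_0)=0$ and $\nabla\tilde Y=R\hat a\nabla Y$, where $R$ is the rotation by $-\pi/2$. Then $z=\tilde Y+iY$ belongs to $W^{2,4}$, and $Dz\,\hat a\,Dz^T$ is a positive multiple of the identity near $x_0$. After restriction and scaling, $z$ has the required image.

Away from the poles, $v$ satisfies $\hat a:D^2v+B\cdot\nabla v=0$ with $|B|\le C_M$. In the coordinate $z$ we therefore have $|\Delta v|\le\tilde B|\nabla v|$ with $\|\tilde B\|_{L^4}\le C_M$. Odd reflection preserves this inequality. Thus $\partial_{\bar z}F=\mu F$ with $\|\mu\|_{L^4(D)}\le C_M$. The Cauchy transform $s$ of $\mu$ satisfies the bound in (3.1), and $H=e^{-s}F$ is holomorphic away from the pole by Weyl's lemma. This is the similarity principle [17].

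At a pole, interior estimates give $|F|\le C|z|^{-1}\log(2/|z|)$, so the singularity of $H$ is at most a simple pole. If $H\equiv0$ in one chart, then $v$ is constant on the connected set $\Omega\setminus X$. It is then zero, contrary to $\xi\ne0$. □

If $\varphi_\xi^b(x_0)=0$, integration of $dv=\operatorname{Re}(F\,dz)$ gives

$$v=\operatorname{Re}(c_0z^m)+O(|z|^{m+1/2}),\qquad F=mc_0z^{m-1}(1+o(1)),\tag{3.2}$$

with $c_0\ne0$ and an integer $m\ge1$. We call $m$ the *order* of the zero. For $x_0\in\Gamma$ the leading term is a real multiple of $\operatorname{Im}z^m$.

Let $k$ be the largest order of a zero in $\bar\Omega$ of a nontrivial Green sum with $b=0$. It depends only on $\Omega$, $A$ and $X$.

**Theorem 3.1.** *For any $b\ge0$, the zeros of a Green sum with $N'\ge1$ poles have order at most $N'-1$ in $\Omega$, and at most $2N'-1$ on $\Gamma$. Moreover $k$ is attained on $\Gamma$, and*
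$$\max\{3,N\}\le k\le2N-1.$$

*Proof.* By the maximum principle, every component of $\{\varphi>0\}$ or of $\{\varphi<0\}$ contains a pole. So there are at most $N'$ such components.

By (3.2), from a boundary zero of order $m$ there issue $m$ arcs, with distinct tangents, on which $\varphi$ has alternating signs. From an interior zero there issue $2m$ such arcs. List the components containing the arcs in angular order. This gives a word in at most $N'$ letters in which adjacent letters differ.

The word has no subsequence $O,O',O,O'$ with $O\ne O'$. Indeed, initial parts of the two arcs in $O$ can be completed to a Jordan curve in $O\cup\{x_0\}$. The two arcs in $O'$ would start on opposite sides of this curve, although $O'$ is connected and does not meet it.

Such a word has length at most $2N'-1$ (Davenport and Schinzel [7]). To see this, note that the letter whose first occurrence comes last occurs only once. Delete it, delete one of its neighbours if they are equal, and use induction. This proves the upper bounds.

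Now fix $x_0\in\Gamma$. The possible leading terms of each order span a space of dimension one. Hence the Green sums have a basis whose orders at $x_0$ satisfy

$$1\le k_1<k_2<\dots<k_N.\tag{3.3}$$

Thus $k\ge N$, and $k$ is not attained in $\Omega$.

Finally, the normal derivatives of $g_1$ and $g_2$ do not vanish, by Hopf's lemma. Let $t$ be the maximum of their ratio on $\Gamma$. The normal derivative of $g_1-tg_2$ vanishes somewhere without changing sign. By (3.2), the order at that point is odd and greater than one. So $k\ge3$. □

**Example 3.1.** Let $A=-\Delta$, let $\Omega$ be a disc, and let $X$ lie on a diameter. A Möbius map onto the upper half plane sends the points to $it_j$, with $t_j>0$. Near $z=0$,
$$g_j=\frac1{2\pi}\log\left|\frac{z+it_j}{z-it_j}\right|=\frac1\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}\,t_j^{-2l-1}\operatorname{Im}z^{2l+1}.$$
Some $\xi\ne0$ cancels the $N-1$ terms with $l\le N-2$. Therefore $k=2N-1$.

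We next estimate the set where a Green sum is small. The estimate has to be uniform when zeros merge and when poles disappear.

**Theorem 3.2.** *For every $M$ there is $C$ such that*

$$\big|\{x\in\Omega:|\varphi_\xi^b(x)|\le\varepsilon|\xi|\}\big|\le C\varepsilon^{2/K}\tag{3.4}$$

*for all $\varepsilon>0$, $\xi\ne0$ and $0\le b\le M$, with $K=2N-1$. For $b=0$ it holds with $K=k$.*

*Proof.* In both cases $K\ge\max\{3,N\}$, and $K$ bounds the orders of all zeros under consideration. By compactness, it suffices to treat a sequence $\varphi_\ell=\varphi_{\xi_\ell}^{b_\ell}$ with $|\xi_\ell|=1$, $\xi_\ell\to\xi$ and $b_\ell\overset{*}{\rightharpoonup}b$. We show that (3.4) holds in a neighbourhood of each $x_0\in\bar\Omega$, uniformly for large $\ell$. We may assume that $\varepsilon$ is small. Put $\varphi=\varphi_\xi^b$.

*Case 1: $\varphi(x_0)\ne0$.* By (2.1), the functions $|\varphi_\ell|$ are bounded below near $x_0$, unless $x_0=x_j$ and $\xi_j=0$. In that situation suppose, say, that $\varphi(x_0)=3c_1>0$. Near $x_0$ we have $\varphi_\ell=\xi_{\ell,j}g_j+w_\ell$, where $w_\ell\ge2c_1$ and $w_\ell$ is bounded in $C^1$.

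Put $r=|z|$. Lemma 3.1, applied to $g_j$, shows that $r\partial_rg_j$ has a limit as $z\to0$. The limit is negative because $g_j$ is comparable to $\log(1/r)$. At a point where $\varphi_\ell\le c_1$ we have $-\xi_{\ell,j}\ge c/\log(1/r)$, and hence
$$\partial_r\varphi_\ell\ge\frac{c}{r\log(1/r)}-C\ge1$$
in a sufficiently small fixed neighbourhood. Every ray therefore meets $\{|\varphi_\ell|\le\varepsilon\}$ there in a set of length at most $2\varepsilon$. This gives the bound $C\varepsilon$.

*Case 2: $\varphi$ has a zero of order $m$ at $x_0$.* Put $\iota=1$ if $x_0\in X$ and $\iota=0$ otherwise, and let $l=m-1+\iota$. Then $l\le K-1$. For $\iota=1$ this follows from the interior bound in Theorem 3.1.

Let $v_\ell,F_\ell$ and $F$ be given by Lemma 3.1. Choose a disc $D'\Subset D$, centred at $0$, such that $F\ne0$ on $\overline{D'}\setminus\{0\}$. On this set $F_\ell\to F$ locally uniformly. By (3.1) and the argument principle, for large $\ell$,
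$$F_\ell(z)=e^{s_\ell(z)}h_\ell(z)\,z^{-\iota}\prod_{i=1}^l(z-\zeta_{\ell,i}),\qquad\zeta_{\ell,i}\to0,$$
where $h_\ell$ is holomorphic and has no zeros in $D'$. We have $c\le|h_\ell|\le C$ on $\partial D'$, hence in $D'$. So $e^{s_\ell}h_\ell$ is bounded away from zero and bounded in $C^{1/2}(\frac12D')$.

Let $d(z)$ be the distance from $z$ to $\{0,\zeta_{\ell,1},\dots,\zeta_{\ell,l}\}$. There is $\eta>0$, independent of $\ell$, such that for $z\in\frac14D'$ with $d(z)>0$,
$$|F_\ell(z)|\ge c\,d(z)^{K-1},\qquad\left|\frac{F_\ell(z')}{F_\ell(z)}-1\right|\le\frac12\quad\text{if }|z'-z|\le\eta d(z).$$
On the disc $|z'-z|\le\eta d(z)$, the derivative of $v_\ell$ in one fixed direction is thus at least $|F_\ell(z)|/2$. The part of this disc where $|\varphi_\ell|\le\varepsilon$ has area at most $C\varepsilon d(z)^{2-K}$.

For every $t>0$, a bounded number of these discs covers $\{t\le d<2t\}\cap\frac14D'$. Sum over $t=r,2r,4r,\dots$, using $K\ge3$, and add the area of $\{d<r\}$. The total is at most $C(\varepsilon r^{2-K}+r^2)$. The choice $r=\varepsilon^{1/K}$ completes the proof. □

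The exponent $2/k$ is optimal, as is seen on a half disc of radius $c\varepsilon^{1/k}$ about a zero of order $k$.

## 4. Upper bounds

Fix $0<r_1<\operatorname{dist}(X,\Gamma)$ and put $\Omega'=\{x\in\Omega:\operatorname{dist}(x,X)>r_1\}$.

**Theorem 4.1.** *Let $n=2$ and assume (A1) and (A2). Put $K=2N-1$, or $K=k$ if $f=0$. If $\bar u$ is stationary with multiplier $\lambda$ and $\rho(\bar u)>0$, then*

$$|\lambda|\le C\rho(\bar u)^{-K/(K+2)}.\tag{4.1}$$

*If (A3) also holds, then $\operatorname{Lip}(\bar u;\Omega')\le C(1+|\lambda|)$.*

*Proof.* Put $b=b_{\bar u}$. By (2.2) and (2.3),

$$\bar u=\alpha\ \text{ where }\varphi_\lambda^b>M_0,\qquad\bar u=\beta\ \text{ where }\varphi_\lambda^b<-M_0.\tag{4.2}$$

On these two sets $\varphi_\lambda^b(\bar u-u)\le0$ for every $u\in U_{ad}$. If $\lambda\ne0$, Theorem 3.2 therefore gives

$$\int_\Omega\varphi_\lambda^b(\bar u-u)\,dx\le M_0\|\beta-\alpha\|_\infty\,\big|\{|\varphi_\lambda^b|\le M_0\}\big|\le C|\lambda|^{-2/K}.\tag{4.3}$$

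For $0<r<\rho(\bar u)$, write $-r\lambda/|\lambda|$ in the form (2.4) and take the scalar product with $\lambda$. The sign and complementarity conditions show that the left side of (4.3) is at least $r|\lambda|$ for the corresponding $u$. This proves (4.1).

For every $t>0$, (2.3) implies
$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}\big(\bar u-t[\partial_uL(\cdot,y_{\bar u},\bar u)+\pi_{\bar u}+\varphi_\lambda^b]\big).$$
Under (A3) and for a small fixed $t$, the map $u\mapsto u-t\partial_uL(x,y,u)$ has Lipschitz constant at most $1-t\gamma$ on the relevant bounded range. Also $\operatorname{Lip}(\varphi_\lambda^b;\Omega')\le C|\lambda|$. Comparing the identity at two points $x,x'\in\Omega'$ gives $t\gamma|\bar u(x)-\bar u(x')|\le C(1+|\lambda|)|x-x'|$. □

**Remark 4.1.** The neighbourhood of $X$ has to be removed. Take $f=0$, $L=u^2/2$, $\beta=-\alpha=1$ and equality constraints. The control $\operatorname{Proj}_{[-1,1]}(\varepsilon g_1)$ is optimal for the values it produces, and these tend to the centre of $Z$ as $\varepsilon\downarrow0$. The control equals $1$ at $x_1$ and tends to $0$ elsewhere, so its Lipschitz constant on $\Omega$ is unbounded.

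The power in (4.1) is integrable at zero. This leads to stability up to $\partial Z$, where multipliers need not exist.

**Theorem 4.2.** *Let $n=2$ and consider the convex case. For all $\sigma,\sigma'\in Z$,*

$$\|u_\sigma-u_{\sigma'}\|_{L^2}\le C|\sigma-\sigma'|^{1/(k+2)},\qquad|V(\sigma)-V(\sigma')|\le C|\sigma-\sigma'|^{2/(k+2)}.\tag{4.4}$$

*Proof.* We use the telescoping argument of Hardy and Littlewood. By (2.5) and (4.1), the multipliers at $\sigma(t)$ are bounded by $Ct^{-k/(k+2)}$. So (2.6) yields
$$\|u_{\sigma(t)}-u_{\sigma(t/2)}\|_{L^2}^2+|V(\sigma(t))-V(\sigma(t/2))|\le Ct^{2/(k+2)}.$$
The controls $u_{\sigma(2^{-i}t)}$ thus converge in $L^2$. Their limit is feasible for $(\mathrm P_\sigma)$ and has cost $V(\sigma)$, so it is $u_\sigma$. Summation gives
$$\|u_\sigma-u_{\sigma(t)}\|_{L^2}^2+|V(\sigma)-V(\sigma(t))|\le Ct^{2/(k+2)}.$$
Take $t=|\sigma-\sigma'|/\operatorname{diam}Z$. Use the last estimate for $\sigma$ and for $\sigma'$, and apply (2.6) to $\sigma(t)$ and $\sigma'(t)$. □

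For $\sigma\in\mathbb R^N$ and $\nu>0$, let $u_\sigma^\nu$ minimize $J(u)+\frac1{2\nu}|Su-\sigma|^2$ over $U_{ad}$. When $L=u^2/2$, this is the pointwise tracking problem with Tikhonov parameter $\nu$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, let $\hat\sigma$ be the projection of $\sigma$ onto $Z$. Then, uniformly in $\sigma\in\mathbb R^N$,*

$$|Su_\sigma^\nu-\hat\sigma|\le C\nu^{(k+2)/(2k+2)},\qquad\|u_\sigma^\nu-u_{\hat\sigma}\|_{L^2}\le C\nu^{1/(2k+2)}.\tag{4.5}$$

*Proof.* Put $s=Su_\sigma^\nu$ and $e=|s-\hat\sigma|$. The control $u_\sigma^\nu$ is stationary for $(\mathrm P_s)$ with multiplier $\lambda=(s-\sigma)/\nu$, so it equals $u_s$. We may assume $e>0$. The projection inequality gives $e^2\le(s-\sigma)\cdot(s-\hat\sigma)$, and in particular $|\lambda|\ge e/\nu$. By (4.3) with $u=u_{\hat\sigma}$,
$$e^2\le\nu\lambda\cdot(s-\hat\sigma)\le C\nu(e/\nu)^{-2/k}.$$
This is the first estimate. The second follows from (4.4). □

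## 5. Lower bounds

We consider the convex case, at first with $n=2$ or $3$. Let $\varphi=\varphi_\xi$, with $|\xi|=1$, be a Green sum whose zero set in $\Omega$ has measure zero. Put
$$u^*=\begin{cases}\beta&\text{where }\varphi>0,\\ \alpha&\text{where }\varphi<0,\end{cases}\qquad\sigma^*=Su^*,\qquad\sigma_\delta=(1-\delta)\sigma^*+\delta\sigma^\circ.$$
For every $u\in U_{ad}$,

$$\xi\cdot(\sigma^*-Su)=\int_\Omega|\varphi|\,|u^*-u|\,dx.\tag{5.1}$$

Hence $\sigma^*\in\partial Z$ and $u_{\sigma^*}=u^*$. Both $|\sigma_\delta-\sigma^*|$ and $\operatorname{dist}(\sigma_\delta,\partial Z)$ are comparable to $\delta$.

We shall lower the cost by changing $u^*$ near a zero $x_0\in\bar\Omega$ of $\varphi$. The change must have very little effect on all $N$ constraints, and not only on their combination (5.1). The following condition makes this possible.

**(B$_m$)** Near $x_0$, every Green sum is a linear combination of $1,\phi_1,\dots,\phi_l,\varphi$, for some functions $\phi_i$. There are positive integers $m_i$ and a bounded neighbourhood $E$ of $0$ such that, uniformly on $E$ as $r\to0$,
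$$P_i:=r^{-m_i}\phi_i(x_0+r\,\cdot)\to p_i,\qquad P:=r^{-m}\varphi(x_0+r\,\cdot)\to p.$$
The limits are continuous on $\bar E$ and vanish at $0$, and $p$ changes sign in every neighbourhood of $0$. The products $pp_i$ are linearly independent on $E$ and have integral zero over $E$.

**Lemma 5.1.** *If (B$_m$) holds, then $V(\sigma^*)-V(\sigma_\delta)\ge c\,\delta^{n/(n+m)}$ for all small $\delta>0$.*

*Proof.* Put $P_0=p_0=1$. We first claim that $p\sum_{i=0}^lt_ip_i\le0$ on $E$ implies $t=0$. The change of sign of $p$ near $0$ forces $t_0=0$. The function then has integral zero, so it vanishes, and linear independence proves the claim.

By compactness, $\int_E\big(P\sum t_iP_i\big)^+\ge c|t|$ for all $t$ and all small $r$. Consequently
$$t\longmapsto\int_E\exp\Big(P\sum_{i=0}^lt_iP_i\Big)$$
has a minimizer, and comparison with $t=0$ bounds it independently of $r$. For this minimizer put $W=\mathbf 1_EP\exp\big(P\sum t_iP_i\big)$. Then $\int WP_i=0$ for $0\le i\le l$.

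Let $\tau=(\beta(x_0)-\alpha(x_0))/4$ and $w_r(x)=c_2W((x-x_0)/r)$, with $c_2>0$ small and fixed. The function $w_r$ vanishes outside $\Omega\cap(x_0+rE)$, where it has the sign of $\varphi$. It is orthogonal to $1$ and to every $\phi_i$. Thus

$$|w_r|\le\tau,\qquad\int w_r=0,\qquad\int|w_r|\ge cr^n,\qquad|Sw_r|\le C\Big|\int\varphi w_r\Big|\le Cr^{n+m}.\tag{5.2}$$

For small $r$ the control $\tilde u_r=u^*-w_r$ belongs to $U_{ad}$. Let $\bar t=(\alpha(x_0)+\beta(x_0))/2$. Wherever $w_r\ne0$, the number $\tilde u_r-\bar t$ has the sign of $w_r$ and modulus at least $\tau/2$.

As $r\to0$, the functions $y_{\tilde u_r}$ and $\pi_{\tilde u_r}$ converge uniformly. So $\partial_uL(\cdot,y_{\tilde u_r},\bar t)+\pi_{\tilde u_r}=d_0+o(1)$ on the support of $w_r$, for some constant $d_0$. Convexity, (A3) and (5.2) now give
$$J(u^*)-J(\tilde u_r)\ge\int d_{\tilde u_r}w_r\ge d_0\int w_r+\Big(\frac{\gamma\tau}2-o(1)\Big)\int|w_r|\ge cr^n.$$

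Choose $r^{n+m}=c_3\delta$, with $c_3$ so small that $|Sw_r|\le r_0\delta$. There is then $\hat u\in U_{ad}$ with $S\hat u=\sigma^\circ+(1-\delta)\delta^{-1}Sw_r$. The control $(1-\delta)\tilde u_r+\delta\hat u$ is feasible for $(\mathrm P_{\sigma_\delta})$, and its cost is at most $J(u^*)-cr^n+C\delta$. Since $\delta=o(r^n)$, the lemma follows. □

We write $\asymp$ for a two-sided estimate with positive constants.

**Theorem 5.1.** *Let $n=2$ and consider any problem in the convex case. There is $\sigma^*\in\partial Z$ such that, as $\delta\to0$ and $\nu\to0$,*

$$V(\sigma^*)-V(\sigma_\delta)\asymp\delta^{2/(k+2)},\qquad\|u_{\sigma_\delta}-u_{\sigma^*}\|_{L^2}\asymp\delta^{1/(k+2)},$$

$$|\lambda_\delta|\asymp\operatorname{Lip}(u_{\sigma_\delta};\Omega')\asymp\delta^{-k/(k+2)},\qquad\|u_{\sigma^*}^\nu-u_{\sigma^*}\|_{L^2}\asymp\nu^{1/(2k+2)},$$

*where $\lambda_\delta$ is a multiplier for $(\mathrm P_{\sigma_\delta})$.*

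*Proof.* The upper bounds were proved in Section 4. Put $\theta=2/(k+2)$.

*The value.* Let $x_0\in\Gamma$ be a point where $k$ is attained. Take a basis $\phi_1,\dots,\phi_{N-1},\varphi$ as in (3.3), with $\varphi=\varphi_\xi$ of order $k$ and $|\xi|=1$. Its zero set has measure zero by Theorem 3.2.

Let $T=Dz(x_0)$ and $E=\{x:|Tx|<1\}$. By (3.2), the rescaled functions converge uniformly. The limits are nonzero multiples of $\operatorname{Im}\big((Tx)^{k_i}\big)$ where $\operatorname{Im}Tx>0$, and are zero elsewhere. The functions $\sin k_i\vartheta$ are orthogonal on $(0,\pi)$, and $\sin k\vartheta$ changes sign there. Hence (B$_k$) holds, and Lemma 5.1 gives $V(\sigma^*)-V(\sigma_\delta)\ge c\delta^\theta$.

*The control.* Suppose that $u\in U_{ad}$ satisfies

$$J(u)\le J(u^*)-c\delta^\theta,\qquad|Su-\sigma^*|\le C\delta.\tag{5.3}$$

By (2.2), (5.1) and Theorem 3.2, for every $\varepsilon>0$,
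$$c\delta^\theta\le M_0\|u^*-u\|_{L^1}\le C\frac\delta\varepsilon+C\varepsilon^{1/k}\|u^*-u\|_{L^2}.$$
Take for $\varepsilon$ a large multiple of $\delta^{1-\theta}$. It follows that $\|u^*-u\|_{L^2}\ge c\delta^{1/(k+2)}$. This applies to $u=u_{\sigma_\delta}$.

*The penalized problem.* Let $\delta=c_4\nu^{(k+2)/(2k+2)}$, so that $\delta^2/\nu=c_4^{2-\theta}\delta^\theta$. Comparison with $u_{\sigma_\delta}$ gives
$$J(u_{\sigma^*}^\nu)\le J(u^*)-c\delta^\theta+C\delta^2/\nu.$$
For small fixed $c_4$, this and (4.5) show that $u_{\sigma^*}^\nu$ satisfies (5.3). The required lower bound follows.

*The multiplier.* For a large fixed $R$ and small $\delta$, the subgradient inequality yields
$$CR\delta|\lambda_\delta|\ge V(\sigma_\delta)-V(\sigma_{R\delta})\ge(cR^\theta-C)\delta^\theta\ge\delta^\theta.$$

*The Lipschitz constant.* Every sequence $\delta\to0$ has a subsequence along which $\lambda_\delta/|\lambda_\delta|$ converges to some $\xi'$. Since $|\lambda_\delta|\to\infty$ and $u_{\sigma_\delta}\to u^*$, (4.2) shows that $\varphi_{\xi'}$ and $\varphi$ have opposite signs almost everywhere. So $\varphi_{\xi'}$ changes sign in every neighbourhood of $x_0$, and it has uncountably many zeros in $\Omega'$. By Lemma 3.1, its gradient is nonzero at one of them.

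On a short segment through that point, $\varphi_{\lambda_\delta}$ passes from $-2M_0$ to $2M_0$ within a length $C/|\lambda_\delta|$. By (4.2), the control passes from $\beta$ to $\alpha$ within the same length. Hence $\liminf_{\delta\to0}\operatorname{Lip}(u_{\sigma_\delta};\Omega')/|\lambda_\delta|>0$. □

**Corollary 5.1.** *Among planar problems with $N\ge2$ points, the exponent $(2N-1)/(2N+1)$ in (4.1) is optimal. In the convex case, the best exponents valid for all such problems are $1/(2N+1)$ for the stability of the control and $1/(4N)$ for its penalty approximation, both in $L^2$.*

This follows from Theorems 3.1 and 5.1, Example 3.1 and the results of Section 4.

## 6. The three-dimensional case

Theorem 3.1 rests on the Jordan curve theorem. In space, two Green functions suffice to produce a zero of any order.

**Theorem 6.1.** *Let $n=3$, let $x_0,x_1,x_2$ be distinct points of $\Omega$, and let $q\ne0$ be a homogeneous harmonic polynomial of degree $m\ge1$. There are $0\le a_0\in C_c^\infty(\Omega)$ and $M>0$ such that the solution of*
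$$-\Delta\varphi+a_0\varphi=M(\delta_{x_1}-\delta_{x_2})\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma,$$
*has no zero on $\operatorname{supp}a_0$ and satisfies $\varphi(x)=q(x-x_0)+O(|x-x_0|^{m+1})$.*

*Proof.* Let $G$ be the Green function of $-\Delta$ in $\Omega$, and let $\mathcal H$ be the space of harmonic polynomials of degree at most $m$. For $z\ne x_0$, let $T(z)\in\mathcal H$ be the Taylor polynomial of degree $m$ of $G(x_0+\cdot,z)$.

*Step 1: point sources.* The vectors $T(z)$, $z\in\Omega\setminus\{x_0,x_1,x_2\}$, span $\mathcal H$. Otherwise some nonzero $Q\in\mathcal H$ would satisfy $Q(\partial_x)G(x_0,z)=0$ for all these $z$. Then $Q(\partial)|x|^{-1}$ would be bounded near $0$. This is impossible, because for each homogeneous part $Q_l$ of $Q$ the function $Q_l(\partial)|x|^{-1}$ is a nonzero multiple of $Q_l(x)|x|^{-2l-1}$.

Choose points $z_i^+$ such that the $T(z_i^+)$ form a basis, and then new points $z_i^-$ close to them. The convex hull of the vectors $T(z_i^+)$ and $-T(z_i^-)$ contains $0$ in its interior. Every element of $\mathcal H$ is therefore a combination of these vectors with nonnegative coefficients.

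*Step 2: two connected sources.* Since $n=3$, there are disjoint connected polygonal lines $C_\pm\subset\Omega\setminus\{x_0\}$ such that $C_+$ contains $x_1$ and all the $z_i^+$, while $C_-$ contains $x_2$ and all the $z_i^-$. Let $\mu_\pm$ be arc length on $C_\pm$ plus nonnegative masses at the $z_i^\pm$. By Step 1, the masses can be chosen so that
$$\int T\,d(\mu_+-\mu_-)=q.$$

Let $f_\pm$ be the convolution of $\mu_\pm$ with a standard radial mollifier of radius $s$. Its support $K_\pm$ is compact and connected. Put $\phi=\int G(\cdot,z)(f_+-f_-)(z)\,dz$. For small $s$, the mean value property shows that the Taylor polynomial of $\phi$ at $x_0$ is $q$.

On $K_+$ the potential of $f_+$ is at least $c\log(1/s)-C$, because of the arc length measure, while that of $f_-$ remains bounded. The same holds with the signs exchanged. Fix $s$ so small that $\pm\phi>0$ on $K_\pm$, and put $D_\pm=\{x\in\Omega:\pm\phi(x)>0\}$.

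*Step 3: moving each source to one point.* Let $\Phi(x)=1/(4\pi|x|)$. For a smooth radial probability density $\eta$ supported in $\bar B_t$, the function $W_\eta=\Phi-\Phi*\eta$ is nonnegative and supported in $\bar B_t$, and $\Delta W_\eta=\eta-\delta_0$. Hence, for a smooth cutoff $\zeta$, the operation

$$(w,h)\longmapsto\big(w+W_\eta*(\zeta h),\ (1-\zeta)h+\eta*(\zeta h)\big)\tag{6.1}$$

leaves $\Delta w-h$ unchanged. If $h\ge0$ and $0\le\zeta\le1$, it keeps $h$ nonnegative and does not decrease $w$.

Choose $\zeta\in C_c^\infty(D_+)$ with $0\le\zeta\le\frac12$ and $\zeta>0$ on $K_+$. Choose $\eta$ positive on $B_t$, with $t<\operatorname{dist}(\operatorname{supp}\zeta,\partial D_+)$. Start from the pair $(W_\eta(\cdot-x_1),\eta(\cdot-x_1))$ and iterate (6.1). Each step keeps $h$ positive where it was positive, and makes it positive at distance less than $t$ from $K_+\cap\{h>0\}$. As $K_+$ is compact and connected, finitely many steps give functions $w_+,h_+\ge0$, compactly supported in $D_+$, such that
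$$\Delta w_+=h_+-\delta_{x_1},\qquad h_+\in C^\infty,\qquad h_+>0\ \text{ on }K_+.$$
Construct $w_-,h_-$ in $D_-$ in the same way, with $x_2$ in place of $x_1$.

Take $M$ so large that $e_\pm=Mh_\pm-f_\pm\ge0$, and put $\varphi=\phi+Mw_+-Mw_-$. Then $\pm\varphi>0$ in $D_\pm$, and
$$-\Delta\varphi+e_+-e_-=M(\delta_{x_1}-\delta_{x_2}).$$
Apply (6.1) once more, to $(\varphi,e_+)$. This time take $t$ small, $\zeta$ supported in $B_t(x_1)$ and equal to one near $x_1$, and $\eta$ supported in $\{2t\le|x|\le3t\}$. This preserves the preceding properties and makes $e_+$ vanish near $x_1$. Do the same with $(-\varphi,e_-)$ at $x_2$.

The function $a_0=(e_+-e_-)/\varphi$, defined as zero outside $D_+\cup D_-$, is now smooth, nonnegative and compactly supported in $D_+\cup D_-$. Since $\phi(x_0)=0$, we have $\varphi=\phi$ near $x_0$. □

**Corollary 6.1.** *Let $n=3$, $N=2$ and $0<\varepsilon<1$, with $\Omega$, $x_1$ and $x_2$ arbitrary. There is $0\le a_0\in C_c^\infty(\Omega)$ such that, for $A=-\Delta+a_0$ and every problem in the convex case:*

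1. *the map $\sigma\mapsto u_\sigma$ is not $\varepsilon$-Hölder from $Z$ to $L^1(\Omega)$;*
2. *no estimate $|\lambda|\le C\rho(u_\sigma)^{-1+\varepsilon}$ holds throughout the interior of $Z$.*

*Proof.* Choose $m$ with $3/(m+3)<\varepsilon$, and take $a_0$ and $\varphi$ from Theorem 6.1. The function $\varphi$ is harmonic near each of its zeros and is not identically zero. So its zero set has measure zero.

All Green sums are harmonic near $x_0$. Put $\phi_1=g_1-g_1(x_0)-t\varphi$, with $t$ chosen so that the Taylor term of degree $m$ of $\phi_1$ is orthogonal to $q$ on the unit ball $E$. The first nonzero Taylor term of $\phi_1$, whatever its degree, is then orthogonal to $q$. Thus (B$_m$) holds with $l=1$, or with $l=0$ if $\phi_1$ vanishes near $x_0$. After normalizing $\varphi$, Lemma 5.1 gives
$$c\delta^{3/(m+3)}\le V(\sigma^*)-V(\sigma_\delta)\le M_0\|u_{\sigma^*}-u_{\sigma_\delta}\|_{L^1}.$$
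This proves the first assertion.

If the estimate in the second assertion held, (2.5) and (2.6) would give $|V(\sigma_\delta)-V(\sigma_{\delta/2})|\le C\delta^\varepsilon$. Summation would yield $V(\sigma^*)-V(\sigma_\delta)\le C\delta^\varepsilon$, a contradiction. □

**Remark 6.1.** The potential in Corollary 6.1 depends on $\varepsilon$. The corollary excludes exponents that depend only on the domain and the points. It does not determine the best exponent for a fixed three-dimensional operator.
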